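# How Much Can Future Gradient Descent Gain over a Single Lag? Sharp Bounds on the Headroom of Batch Update

Claude

*Autonomous unpublished manuscript*

## Abstract

Future Gradient Descent (FGD) handles temporal domain shift by forecasting the next gradient with a convex combination of the last $b$ gradients. Batch Update implicitly forecasts it with a single past gradient. We ask how much the combination can gain over the best single lag, and we answer up to absolute constants. Suppose some fixed combination has root-mean-square forecast error $\epsilon$, and let $L=1+\log b$. Then the worst-case mean-square error of the best lag is of order
$$\min\Big\{1,\ b^2\epsilon^2,\ \frac{\epsilon L}{\log(2+1/(\epsilon L))}\Big\}.$$
Divided by $w^2$, this is also its worst-case $w$-local regret for every $w\ge2$. For the unsmoothed regret, where using a lag means redeploying an old checkpoint, the answer is instead $\min\{1,\ b^2\epsilon^2,\ \epsilon+\epsilon^2L^2\}$. The upper bounds hold for non-convex losses in every dimension and at every horizon. The lower bounds hold in dimension two.

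## 1 Introduction

A periodically retrained recommendation model is tested on data that did not exist when it was trained. Ye et al. [2022] address this mismatch with Future Gradient Descent (FGD), which trains on a forecast of the next gradient. Their theory covers forecasts that are convex combinations of the last $b$ gradients. It bounds the local regret of FGD by the error $Q^*$ of the best such combination.

Their baseline is Batch Update (BU), which they interpret as forecasting with the gradient from $w$ rounds earlier. A single lag is a natural forecast for a periodic stream, and a mixture of lags appears to cover much more. Their bounds do not say how much more. Writing $V^*$ for the error of the best single lag, the only comparison they supply is $Q^*\le V^*$.

In this paper, we study the reverse comparison. *If a mixture of past gradients forecasts well, must one of them forecast well alone?* The errors involve a supremum over the model parameter in every round, so the usual variance computation does not apply. We obtain three results.

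1. We always have $V^*\le(2b-1)^2Q^*$, and the order $b^2$ is attained. The streams that the mixture class predicts with vanishing error are thus exactly the asymptotically periodic ones with period at most $b$.
2. We determine the largest possible $V^*$ for every $b$ and every value of $Q^*$. The lower bound holds for the regret actually incurred, whichever stationary points training finds.
3. For the unsmoothed local regret we determine a second, smaller rate. It is achieved online by choosing among stored checkpoints of Incremental Update.

**Notation.** We write $[b]=\{1,\dots,b\}$, and $S_b$ for the probability simplex in $\mathbb R^b$, with vertices $e_1,\dots,e_b$. The norm $\|\cdot\|$ is Euclidean, logarithms are natural, and $L=1+\log b$, so that $1\le L\le b$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants, and $C,c>0$ are absolute constants.

## 2 Problem and Background

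**Local regret.** A *stream* is a fixed sequence of losses $r_1,\dots,r_T:\mathbb R^d\to\mathbb R_+$ with Lipschitz gradients and $\|\nabla r_t\|\le1$ everywhere. Other gradient bounds follow by rescaling. We set $r_t=0$ for $t\le0$. The learner deploys $\theta_t$ before seeing $r_t$. Its average $w$-local regret [Hazan et al., 2017] is
$$\mathfrak R_w=\frac1T\sum_{t=1}^T\|\nabla u_{w,t}(\theta_t)\|^2,\qquad u_{w,t}=\frac1w\sum_{i=0}^{w-1}r_{t-i}.$$

**Gradient generators.** Training with weights $a\in S_b$ and tolerance $\delta$ means deploying any $\theta_t$ such that
$$\Big\|\frac1w\Big(\sum_{k=1}^ba_k\nabla r_{t-k}(\theta_t)+\sum_{i=1}^{w-1}\nabla r_{t-i}(\theta_t)\Big)\Big\|\le\delta.\tag{1}$$
For $\delta>0$, gradient descent finds such a point. The forecast errors are
$$Q(a)=\frac1T\sum_{t=1}^T\sup_\theta\Big\|\nabla r_t(\theta)-\sum_{k=1}^ba_k\nabla r_{t-k}(\theta)\Big\|^2,\qquad V_k=Q(e_k).$$
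Let $Q^*=\min_{a\in S_b}Q(a)$ and $V^*=\min_{k\in[b]}V_k$.

**Proposition 1** (Ye et al., 2022, Theorems 1 and 2). *Training with fixed weights $a$ gives $\mathfrak R_w\le2\delta^2+2Q(a)/w^2$. FGD, with the weights learned by exponentiated gradient, gives*
$$\mathfrak R_w\le2\delta^2+\frac2{w^2}\Big(Q^*+O\big(\sqrt{\log b/T}\big)\Big).$$

## 3 Method

**Lagged Update.** We call training with $a=e_k$ *Lagged Update* (LU-$k$) and denote its regret by $\mathfrak R_w^{(k)}$. BU with window $w$ is LU-$w$. In general, LU-$k$ replaces the oldest dataset in the window of BU by the dataset of age $k$. Its gradient steps therefore cost no more than those of BU, however large $b$ is.

**Checkpoint Replay.** When $w=1$, LU-$k$ trains on $r_{t-k}$ alone. Incremental Update has already solved that problem, since after round $s$ it computes a checkpoint $\hat\theta_s$ with $\|\nabla r_s(\hat\theta_s)\|\le\delta$. For $w=1$ we therefore take LU-$k$ to deploy $\hat\theta_{t-k}$, with one sequence of checkpoints shared by all $k$. For $s\le0$, $\hat\theta_s$ is an arbitrary initial point. The lag can then be learned with Hedge [Freund and Schapire, 1997].

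> **Algorithm 1: Checkpoint Replay**
>
> Initialize $Z_1=\dots=Z_b=1$. For $t\in[T]$:
> 1. Draw $k$ with probability proportional to $Z_k$, deploy $\hat\theta_{t-k}$, and observe $r_t$.
> 2. Set $Z_j\leftarrow Z_j\exp(-\|\nabla r_t(\hat\theta_{t-j})\|^2)$ for each $j\in[b]$.
> 3. Compute $\hat\theta_t$ by gradient descent on $r_t$ from $\hat\theta_{t-1}$.

The algorithm stores $b$ checkpoints and no past data. It adds $b$ gradient evaluations per round to Incremental Update.

## 4 Theory

We first compare the forecast errors, then treat checkpoints, and finally show that all the rates are tight. Proofs are in the appendix.

### 4.1 A Multiplicative Bound on the Headroom

**Theorem 1.** *For every stream and every $a\in S_b$ with mean lag $\mu=\sum_kka_k$,*
$$\sum_{k=1}^ba_k\sqrt{V_k}\le(2\mu-1)\sqrt{Q(a)}.$$
*In particular, $Q^*\le V^*\le(2b-1)^2Q^*$.*

No aperiodicity or lower bound on the nonzero weights is assumed, and there is no additive term.

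Ye et al. [2022] single out forecast error $O(1/T)$ as the favorable case for FGD. For the class they analyze and fixed $b$, Theorem 1 shows that this case occurs only when a single lag also has error $O(1/T)$.

### 4.2 The Headroom at Every Error Level

The factor $b^2$ is large for long windows, but it can occur only when $Q^*$ is very small. For $\epsilon\in(0,1]$, define
$$\Psi_b(\epsilon)=\min\{1,\ b^2\epsilon^2,\ \psi(\epsilon L)\},\qquad\psi(\tau)=\frac{\tau}{\log(2+1/\tau)}.$$

**Theorem 2.** *If $Q^*\le\epsilon^2$, then $V^*\le C\Psi_b(\epsilon)$. Consequently, some $k\in[b]$ satisfies, for every $w$,*
$$\mathfrak R^{(k)}_w\le2\delta^2+\frac{2C}{w^2}\Psi_b(\epsilon).$$

The proof views $a$ as the step distribution of a random walk on past rounds. The standard entropy inequality for this walk gives $V^*\lesssim\epsilon\log(eb/\epsilon)$, which loses a logarithm. To remove the loss, we find one time scale at which the entropy grows slowly and transfer the resulting estimate to longer scales.

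### 4.3 Regret of Checkpoint Replay

For $w=1$, a checkpoint is chosen before the lag is, and this improves the bound. Define
$$\Gamma_b(\epsilon)=\min\{1,\ b^2\epsilon^2,\ \epsilon+\epsilon^2L^2\}.$$

**Theorem 3.** *If $Q(a)\le\epsilon^2$, then every sequence of checkpoints satisfies*
$$\sum_{k=1}^ba_k\sqrt{\mathfrak R_1^{(k)}}\le\delta+\min\big\{(2b-1)\epsilon,\ 27\sqrt\epsilon+16\epsilon L\big\}.\tag{2}$$
*Hence $\min_k\mathfrak R^{(k)}_1\le2\delta^2+C\Gamma_b(\epsilon)$. Algorithm 1, which knows neither $a$ nor $\epsilon$, satisfies*
$$\mathbb E\,\mathfrak R_1\le4\delta^2+2C\Gamma_b(\epsilon)+\frac{2\log b}T.$$

### 4.4 Matching Lower Bounds

**Theorem 4.** *Let $b,w\ge1$, $\epsilon\in(0,1]$ and $T\ge\max\{6b/\epsilon^2,2w\}$. There are a smooth stream on $\mathbb R^2$ with $Q^*\le\epsilon^2$ and a number $\delta_0>0$ with the following property. For every $\delta\le\delta_0$ and every $k\in[b]$, every run of LU-$k$ satisfies*
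$$\mathfrak R_w^{(k)}\ge\begin{cases}c\,\Psi_b(\epsilon)/w^2,&w\ge2,\\ c\,\Gamma_b(\epsilon),&w=1.\end{cases}$$

On the same streams, Proposition 1 bounds the regret of FGD by $O(\epsilon^2/w^2)$ when $T$ is large and $\delta$ is small. Theorem 4 thus separates the incurred regrets of the two methods. Taking $w=2$, $\epsilon=b^{-2}$ and $\delta\to0$, it also shows that $V^*/Q^*$ can be of order $b^2$.

The table gives the worst case of $w^2\min_k\mathfrak R^{(k)}_w$ over streams with $Q^*\le\epsilon^2$, up to constants and with the optimization error omitted.

| Forecast error | $w=1$ | $w\ge2$ |
|---|---|---|
| $\epsilon\le b^{-2}$ | $b^2\epsilon^2$ | $b^2\epsilon^2$ |
| $b^{-2}\le\epsilon\le L^{-2}$ | $\epsilon$ | $\psi(\epsilon L)$ |
| $L^{-2}\le\epsilon\le L^{-1}$ | $\epsilon^2L^2$ | $\psi(\epsilon L)$ |
| $L^{-1}\le\epsilon\le1$ | $1$ | $1$ |

In particular, for growing $b$, a mixture with error $\epsilon$ forces some single lag to have vanishing normalized regret if and only if $\epsilon\log b\to0$.

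**Scope of the results.** The upper bounds compare a lag with $Q^*$, the quantity that FGD is guaranteed to match. FGD may beat its guarantee on a particular stream. The bounds also need the weights to be nonnegative and fixed in time, as two examples of the form $r_t(\theta)=1+s_t\sin\theta$ show.

- Let $b\ge2$ and $s_t=\cos\omega t$ with $\omega=2\pi/(b+1)$. The signed weights $(2\cos\omega,-1)$ have error $O(1/T)$, while $V^*\to1-\cos\omega>0$.
- Let $b=4$ and let $s_t$ repeat $1,1,-1,-1,-1$. Time-varying simplex weights predict exactly after the first period, while $V^*$ stays bounded away from zero.

The theorems therefore do not limit the attention-based generator used in the experiments of Ye et al. [2022].

## 5 Related Work

**Online non-convex learning.** Local regret is due to Hazan et al. [2017]. Bounds in terms of gradient variation and prediction error go back to Chiang et al. [2012] and Rakhlin and Sridharan [2013]. Hallak [2026] argues for unsmoothed local regret and bounds it under a lag-one variation budget. Iwakiri et al. [2024] use prediction for losses that vary smoothly in time. Demidovich and Richtárik [2026] study window lengths for drifting regression. The closest work is Ye et al. [2022]. We know of no earlier bound on $V^*$ in terms of $Q^*$.

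**Harmonic functions.** A bounded two-sided sequence that is exactly predicted by $a$ is periodic under every lag in the support of $a$ [Choquet and Deny, 1960]. Theorems 1, 2 and 4 give a sharp stability version of this fact for the best lag, uniformly in $a$.

We borrow three tools. Lemma 2 is the entropy-increment inequality [Erschler and Karlsson, 2010; Benjamini et al., 2015]; see Gournay [2026] for recent developments. The binomial splitting in Lemma 3 comes from proofs of the zero-two law [Ornstein and Sucheston, 1970; Foguel, 1976]. Lemma 4 uses the first-order Hoeffding projection [Efron and Stein, 1981].

**Renewal theory and averaging.** The increments of an aperiodic renewal sequence with finite mean are summable [Erdős et al., 1949]. Theorem 1 needs an explicit bound that remains uniform near periodic distributions, which is Lemma 1. Its proof adapts the potential arguments that control total movement in load balancing and consensus [Rabani et al., 1998; Hendrickx and Tsitsiklis, 2013].

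## 6 Conclusion

We determined the worst-case local regret of the best single lag in terms of the forecast error of the best fixed mixture. The mixture can reduce the squared forecast error by a factor of order $b^2$ and no more, and it predicts accurately only on nearly periodic streams. The corresponding question for mixtures with a prescribed number of nonzero weights remains open.

## References

- I. Benjamini, H. Duminil-Copin, G. Kozma, A. Yadin. Disorder, entropy and harmonic functions. *Ann. Probab.*, 2015.
- C.-K. Chiang et al. Online optimization with gradual variations. *COLT*, 2012.
- G. Choquet, J. Deny. Sur l'équation de convolution $\mu=\mu*\sigma$. *C. R. Acad. Sci. Paris*, 1960.
- Y. Demidovich, P. Richtárik. Drift, computation, and prediction: toward an optimization foundation for continual learning. arXiv:2612.43520, 2026.
- B. Efron, C. Stein. The jackknife estimate of variance. *Ann. Statist.*, 1981.
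- P. Erdős, W. Feller, H. Pollard. A property of power series with positive coefficients. *Bull. AMS*, 1949.
- A. Erschler, A. Karlsson. Homomorphisms to $\mathbb R$ constructed from random walks. *Ann. Inst. Fourier*, 2010.
- S. R. Foguel. More on the "zero-two" law. *Proc. AMS*, 1976.
- Y. Freund, R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *JCSS*, 1997.
- A. Gournay. Entropy, isoperimetry and the total variation profile of random walks. arXiv:2610.16834, 2026.
- N. Hallak. A stationarity-based regret framework for time-varying nonconvex composite optimization. arXiv:2611.27218, 2026.
- E. Hazan, K. Singh, C. Zhang. Efficient regret minimization in non-convex games. *ICML*, 2017.
- J. Hendrickx, J. Tsitsiklis. Convergence of type-symmetric and cut-balanced consensus seeking systems. *IEEE Trans. Automat. Control*, 2013.
- H. Iwakiri, T. Kamijima, S. Ito, A. Takeda. Prediction-correction algorithm for time-varying smooth non-convex optimization. arXiv:2402.06181, 2024.
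- D. Ornstein, L. Sucheston. An operator theorem on $L_1$ convergence to zero with applications to Markov kernels. *Ann. Math. Statist.*, 1970.
- Y. Rabani, A. Sinclair, R. Wanka. Local divergence of Markov chains and the analysis of iterative load-balancing schemes. *FOCS*, 1998.
- A. Rakhlin, K. Sridharan. Online learning with predictable sequences. *COLT*, 2013.
- M. Ye, R. Jiang, H. Wang, D. Choudhary, X. Du, B. Bhushanam, A. Mokhtari, A. Kejariwal, Q. Liu. Future gradient descent for adapting the temporal shifting data distribution in online recommendation systems. *UAI*, 2022. arXiv:2209.01143.

---

# Appendix

**Extra Notation.** Let $X$ be the space of sequences $x=(x_t)_{t\le T}$ of bounded vector fields on $\mathbb R^d$ with $x_t=0$ for $t\le0$. Its norm is given by
$$\|x\|_X^2=\frac1T\sum_{t=1}^T\sup_\theta\|x_t(\theta)\|^2.$$
The shift $(zx)_t=x_{t-1}$ is a contraction of $X$, and $z^Tx=0$. Every power series $p=\sum_{i\ge0}p_iz^i$ therefore acts on $X$, with $\|px\|_X\le\|p\|_1\|x\|_X$, where $\|p\|_1=\sum_i|p_i|$. A *probability polynomial* has nonnegative coefficients summing to one.

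We identify $a\in S_b$ with $\sum_ka_kz^k$ and write $g=(\nabla r_t)_t$. Then
$$\|g\|_X\le1,\qquad Q(a)=\|(1-a)g\|_X^2,\qquad V_k=\|(1-z^k)g\|_X^2.$$
We repeatedly use the identity
$$g=p^ng+\sum_{j=0}^{n-1}p^j(1-p)g,\qquad n\ge0.\tag{3}$$

## A Proof of Theorem 1

Write $(1-a)^{-1}=\sum_nh_nz^n$. Thus $h_n=0$ for $n<0$, $h_0=1$, and $h_n=\sum_ka_kh_{n-k}$ for $n\ge1$.

**Lemma 1.** $\ \sum_ka_k\sum_{n\ge0}|h_n-h_{n-k}|\le2\mu-1$.

*Proof.* Let $\mathbf d_y$ be the unit mass at $y\in\mathbb R$. For finitely supported nonnegative measures, put $E(\nu,\nu')=\iint|y-y'|\,d\nu(y)\,d\nu'(y')$. Define
$$\nu_n=\sum_ka_k\sum_{j=0}^{k-1}\mathbf d_{h_{n-j}},\qquad\rho_n=\sum_ka_k\sum_{j=1}^{k-1}\mathbf d_{h_{n-j}},\qquad\pi_n=\sum_ka_k\mathbf d_{h_{n-k}}.$$
Then $\nu_{n-1}=\rho_n+\pi_n$ and $\nu_n=\rho_n+\mathbf d_{h_n}$.

For $n\ge1$, the probability measure $\pi_n$ has mean $h_n$. Jensen's inequality gives $E(\nu,\pi_n)\ge E(\nu,\mathbf d_{h_n})$ for every $\nu\ge0$. Applying this with $\nu=\rho_n$ and with $\nu=\pi_n$,
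$$\begin{aligned}E(\nu_{n-1},\nu_{n-1})-E(\nu_n,\nu_n)&=E(\pi_n,\pi_n)+2\big(E(\rho_n,\pi_n)-E(\rho_n,\mathbf d_{h_n})\big)\\&\ge E(\pi_n,\mathbf d_{h_n})=\sum_ka_k|h_n-h_{n-k}|.\end{aligned}$$
Since $\nu_0=\mathbf d_1+(\mu-1)\mathbf d_0$, the terms with $n\ge1$ sum to at most $E(\nu_0,\nu_0)=2(\mu-1)$. The term with $n=0$ equals $1$. ∎

**Proof of Theorem 1.** We have $(1-z^k)g=\frac{1-z^k}{1-a}\,(1-a)g$, and the series $\frac{1-z^k}{1-a}$ has coefficients $h_n-h_{n-k}$. Hence
$$\sqrt{V_k}\le\sqrt{Q(a)}\sum_{n\ge0}|h_n-h_{n-k}|.$$
Average with the weights $a_k$ and apply Lemma 1. The last assertion follows from $\mu\le b$. ∎

## B Proof of Theorem 2

Fix $a$ with $Q(a)\le\epsilon^2$ and let $P=(1+a)/2$, so that $\|(1-P)g\|_X\le\epsilon/2$. Put
$$\Delta_k(j)=\|(1-z^k)P^j\|_1.$$
This is nonincreasing in $j$. We include the proof of the following known inequality to fix the constant.

**Lemma 2.** *For $n\ge1$,* $\ \sum_ka_k\sum_{j=0}^{n-1}\Delta_k(j)^2\le8\log(1+nb)$.

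*Proof.* View probability polynomials as distributions on the integers, and let $H$ be Shannon entropy. The distribution $P^{j+1}$ is a mixture of translates of $P^j$, so
$$H(P^{j+1})-H(P^j)=\frac12\sum_ka_k\Big(\mathrm{KL}(P^j\,\|\,P^{j+1})+\mathrm{KL}(z^kP^j\,\|\,P^{j+1})\Big).$$
By Pinsker's inequality and the triangle inequality, this is at least
$$\frac14\sum_ka_k\Big(\|P^j-P^{j+1}\|_1^2+\|z^kP^j-P^{j+1}\|_1^2\Big)\ge\frac18\sum_ka_k\Delta_k(j)^2.$$
Sum over $j<n$, and note that $P^n$ is supported on $\{0,\dots,nb\}$. ∎

The next lemma turns an estimate at one time scale into a bound on $V_k$.

**Lemma 3.** *Let $p$ be a probability polynomial, $U=z^k$, $\beta\in(0,1]$ and $\eta>0$. If $\|(1-U)p\|_1\le\beta$ and $\|(1-p)g\|_X\le\eta$, then*
$$\|(1-U)g\|_X\le36\beta\sqrt\eta+8\eta.$$

*Proof.* Let $\ell=\lfloor1/\beta\rfloor\ge1/(2\beta)$ and $W=U^\ell$. Telescoping gives $\|(1-U^i)p\|_1\le i\beta$. In particular, $\|(1-W)p\|_1\le1$.

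*Step 1: the long shift $W$.* We have
$$\sum_i\min\{p_i,p_{i+k\ell}\}=1-\tfrac12\|(1-W)p\|_1\ge\tfrac12.$$
Normalize these minima to a probability polynomial $\nu$. Coefficientwise, $\nu\le2p$ and $W\nu\le2p$. Hence
$$p=\frac12\cdot\frac{1+W}2\,\nu+\frac12\,\nu'$$
for some probability polynomial $\nu'$.

Expand $p^n$ binomially and let $B\sim\mathrm{Bin}(n,1/2)$. Then
$$\|(1-W)p^n\|_1\le\mathbb E\Big\|(1-W)\Big(\frac{1+W}2\Big)^B\Big\|_1\le\mathbb E\frac2{\sqrt{B+1}}\le\frac3{\sqrt{n+1}}.$$
The second inequality holds because the norm equals twice the largest probability of $\mathrm{Bin}(B,1/2)$, and that probability is at most $(B+1)^{-1/2}$. The third follows from Jensen's inequality and $\mathbb E(B+1)^{-1}\le2/(n+1)$.

Apply $1-W$ to (3) with $n=\lfloor1/\eta\rfloor$. This gives
$$\|(1-W)g\|_X\le\frac3{\sqrt{n+1}}+6\sqrt n\,\eta\le9\sqrt\eta.$$

*Step 2: the short shift $U$.* Let $A=\frac1\ell\sum_{i=0}^{\ell-1}U^i$ and $y=(1-U)g$. Decompose
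$$y=Ay+(1-A)p\,y+(1-A)(1-U)(1-p)g.$$
The first term equals $(1-W)g/\ell$ and has norm at most $18\beta\sqrt\eta$. The second has norm at most $\frac12\|y\|_X$, because $\|(1-A)p\|_1\le(\ell-1)\beta/2\le\frac12$. The third has norm at most $4\eta$. Rearranging proves the lemma. ∎

**Proof of Theorem 2.** We have $V^*\le4$ trivially, and $V^*\le4b^2\epsilon^2$ by Theorem 1. It remains to prove $V^*\lesssim\psi(\tau)$ for $\tau=\epsilon L$.

If $\tau\ge1/e$, then $\psi(\tau)\gtrsim1$, and we are done.

If $\epsilon\le b^{-2}$, put $K=1/(b^2\epsilon)\ge1$. Then $\log(2+1/\tau)\le\log(3Kb^2)\le2LK$. So $\psi(\tau)\ge b^2\epsilon^2/2$, and we are again done.

Now suppose $\tau<1/e$ and $\epsilon>b^{-2}$. Let
$$m=\lceil200L\rceil,\qquad n=m\lceil\tau^{-1/4}\rceil.$$
Since $m\le200b$ and $\tau^{-1/4}\le b$, we have $\log(1+nb)\le\log(201b^3)\le6L$. By Lemma 2, some $k\in[b]$ satisfies $\sum_{j<n}\Delta_k(j)^2\le48L$. Moreover,
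$$\sum_{j=m}^{n-1}\frac1j\ge\log\frac nm\ge\frac14\log\frac1\tau.$$
Therefore some $j$ with $m\le j<n$ satisfies
$$\Delta_k(j)^2\le\beta^2:=\frac{192L}{j\log(1/\tau)}\le1.$$

Take $p=P^j$ and $\eta=j\epsilon$. By telescoping, $\|(1-p)g\|_X\le\eta$. Also $\eta\le n\epsilon\lesssim\tau^{3/4}$. Lemma 3 now gives
$$V_k\lesssim\beta^2\eta+\eta^2\lesssim\frac\tau{\log(1/\tau)}+\tau^{3/2}\lesssim\psi(\tau).$$
The regret bound follows from Proposition 1. ∎

## C Proof of Theorem 3

Keep $P$ and $\Delta_k$ from Appendix B. The checkpoints define seminorms on $X$ by
$$N_k(x)^2=\frac1T\sum_{s=1}^T\|x_s(\hat\theta_s)-x_{s-k}(\hat\theta_s)\|^2,\qquad N(x)^2=\sum_ka_kN_k(x)^2.$$
The evaluation point $\hat\theta_s$ does not depend on $k$, which allows an orthogonality argument.

**Lemma 4.** $N(g)\le4\sqrt\epsilon$.

*Proof.* Fix $x\in X$, $s\in[T]$ and $n\ge0$. Let $\xi_0,\dots,\xi_n$ be independent with law $P$, and set
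$$Y=x_{s-\xi_0-\dots-\xi_n}(\hat\theta_s),\qquad G(i)=(P^nx)_{s-i}(\hat\theta_s).$$
Then $\mathbb E[Y\mid\xi_j]=G(\xi_j)$ for each $j$. The vectors $G(\xi_j)-\mathbb EY$ are the projections of $Y$ onto $n+1$ mutually orthogonal subspaces of $L^2$. Bessel's inequality gives
$$\frac{\mathbb E\|Y\|^2}{n+1}\ge\mathbb E\|G(\xi_0)-\mathbb EY\|^2=\sum_{i<j}P_iP_j\|G(i)-G(j)\|^2\ge\frac14\sum_ka_k\|G(0)-G(k)\|^2.$$
The average of $\mathbb E\|Y\|^2$ over $s\in[T]$ is at most $\|x\|_X^2$. Hence $N(P^nx)\le2\|x\|_X/\sqrt{n+1}$.

Apply this to (3) with $p=P$ and $n=\lfloor1/\epsilon\rfloor$. We obtain $N(g)\le2/\sqrt{n+1}+2\epsilon\sqrt n\le4\sqrt\epsilon$. ∎

Lemma 4 tests each checkpoint on *past* losses, whereas the regret tests it on *future* losses. A second difference connects the two.

**Lemma 5.** $\ \sum_ka_k\|(1-z^k)^2g\|_X\le16\epsilon L+23\sqrt\epsilon$.

*Proof.* Submultiplicativity gives $\|(1-z^k)^2P^j\|_1\le\Delta_k(\lfloor j/2\rfloor)^2$. Use (3) with $p=P$ and $2n$ terms. Since $\Delta_k$ is nonincreasing,
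$$\|(1-z^k)^2g\|_X\le\Delta_k(n)^2+\epsilon\sum_{j<n}\Delta_k(j)^2\le\Big(\frac1n+\epsilon\Big)\sum_{j<n}\Delta_k(j)^2.$$
Take $n=\lceil1/\epsilon\rceil\le2/\epsilon$. By Lemma 2, the weighted average is at most $16\epsilon(L+\log(2/\epsilon))$. Finally, $\log(2/\epsilon)\le\sqrt{2/\epsilon}$. ∎

**Proof of Theorem 3.** Evaluate the two identities
$$g_t=g_{t-k}+[(1-z^k)g]_t=g_{t-k}+[(1-z^k)g]_{t-k}+[(1-z^k)^2g]_t$$
at $\hat\theta_{t-k}$. Terms with a nonpositive time index vanish. Minkowski's inequality gives
$$\sqrt{\mathfrak R_1^{(k)}}\le\delta+\min\Big\{\sqrt{V_k},\ N_k(g)+\|(1-z^k)^2g\|_X\Big\}.$$
Average with the weights $a_k$, noting that $\sum_ka_kN_k(g)\le N(g)$. Theorem 1 and Lemmas 4 and 5 then give (2). Together with $\mathfrak R_1^{(k)}\le1$, this proves the bound on $\min_k\mathfrak R_1^{(k)}$.

For Algorithm 1, use $e^{-y}\le1-y/2$ on $[0,1]$. Round $t$ multiplies $\sum_kZ_k$ by at most $\exp(-\frac12\mathbb E\|\nabla r_t(\theta_t)\|^2)$. Hence
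$$\exp\big(-T\min_k\mathfrak R_1^{(k)}\big)\le b\exp\big(-\tfrac T2\,\mathbb E\,\mathfrak R_1\big).$$
Taking logarithms gives $\mathbb E\,\mathfrak R_1\le2\min_k\mathfrak R^{(k)}_1+2\log b/T$. ∎

## D Proof of Theorem 4

We first construct scalar sequences and then embed them in losses. Call $f:\mathbb Z\to[-1,1]$ an *$(a,\epsilon)$-profile* if
$$\Big|f(t)-\sum_ka_kf(t-k)\Big|\le\epsilon\qquad\text{for all }t\in\mathbb Z.$$
Its *gap at $k$* is $|f(k)-f(0)|$. Translates of profiles are profiles. Multiplying an $(a,\epsilon')$-profile by $\min\{1,\epsilon/\epsilon'\}$ gives an $(a,\epsilon)$-profile, and we call this *rescaling*.

**Lemma 6.** *Let $R\ge3$ be odd, $D\ge1$ and $2R^D\le b$. There are $a\in S_b$ and $(a,23/(DR^2))$-profiles $f_1,\dots,f_D$ such that, at each $k\in[b]$, one of them has gap at least $2/R$.*

*Proof.* Let $q=\lfloor b/R^D\rfloor+1\ge3$. Let $a$ be uniform on the $2D$ positive integers
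$$q(R^D\pm R^j)/2,\qquad0\le j<D.$$
These are multiples of $q$, and each is at most $\frac23qR^D\le(q-1)R^D\le b$. Define
$$f_l(t)=\begin{cases}\sin\big(4\pi t/(qR^l)\big),&q\mid t,\\1,&q\nmid t.\end{cases}$$

If $q\nmid t$, the forecast of $f_l(t)$ is exact. If $q\mid t$, the two lags with index $j$ shift the phase by $\pm2\pi R^{j-l}$ modulo $2\pi$. The error is then at most
$$\frac1D\sum_{j=0}^{D-1}\big(1-\cos(2\pi R^{j-l})\big)\le\frac{2\pi^2}D\sum_{i\ge1}R^{-2i}\le\frac{23}{DR^2},$$
because the terms with $j\ge l$ vanish.

Now let $k\in[b]$. If $q\nmid k$, every gap equals $1$. Otherwise $0<k/q<R^D$, so $k/q=iR^{l-1}$ with $l\in[D]$ and $R\nmid i$. Since $R$ is odd, $R\nmid4i$. The gap of $f_l$ is therefore $|\sin(4\pi i/R)|\ge\sin(\pi/R)\ge2/R$. ∎

**Lemma 7.** *If $n\ge1$ and $16^n\le b$, there are $a\in S_b$ and an $(a,1/n)$-profile with gap $1$ at every $k\ge1$.*

*Proof.* There are at most $2^n\binom{3n}n<16^n$ vectors $\zeta\in\mathbb Z^n$ with $\|\zeta\|_1\le2n$. For uniformly random $\mathbf k\in[b]^n$, each nonzero $\zeta$ satisfies $\langle\zeta,\mathbf k\rangle=0$ with probability at most $1/b$. We can therefore fix $\mathbf k=(k_1,\dots,k_n)$ satisfying none of these relations.

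Let $a=\frac1n\sum_ie_{k_i}$. Define
$$f(-\langle\alpha,\mathbf k\rangle)=1-\|\alpha\|_1/n\qquad\text{for }\alpha\in\mathbb Z_{\ge0}^n,\ \|\alpha\|_1\le n,$$
and set $f=0$ elsewhere. The choice of $\mathbf k$ makes $f$ well defined. We have $f(0)=1$ and $f(k)=0$ for all $k\ge1$.

If $f(t)>0$, then $f(t-k_i)=f(t)-1/n$ for every $i$, so the forecast error is $1/n$.

If $f(t)=0$, we claim that at most one $f(t-k_i)$ is positive, so the error is at most $1/n$. Otherwise there are $i\ne j$ with $t-k_i=-\langle\alpha,\mathbf k\rangle$ and $t-k_j=-\langle\alpha',\mathbf k\rangle$, where $\|\alpha\|_1,\|\alpha'\|_1\le n-1$. The choice of $\mathbf k$ forces $\alpha-e_i=\alpha'-e_j$, so $\alpha_i\ge1$. Then $t=-\langle\alpha-e_i,\mathbf k\rangle$ has $f(t)>0$, a contradiction. ∎

**Lemma 8.** *Let $b\ge1$ and $\epsilon\in(0,1]$.*

*(i) There is $a\in S_b$ such that, for each $k\in[b]$, some $(a,\epsilon)$-profile has gap $\gtrsim\sqrt{\Psi_b(\epsilon)}$ at $k$.*

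*(ii) There are $a\in S_b$ and a single $(a,\epsilon)$-profile with gap $\gtrsim\sqrt{\Gamma_b(\epsilon)}$ at every $k\in[b]$.*

*Proof.* If $b<16$, take $f(t)=\epsilon\mathbf 1\{t\ne0\}$ and any $a$. Assume now that $b\ge16$. For $y\in(0,1]$, let $R(y)$ be the largest odd integer not exceeding $\min\{b/2,3/\sqrt y\}$. It is at least $3$ and at least half of this minimum.

(i) Write $\Psi=\Psi_b(\epsilon)$ and $\tau=\epsilon L$. Apply Lemma 6 with
$$R=R(\Psi),\qquad D=\Big\lfloor\frac{\log(b/2)}{\log R}\Big\rfloor\gtrsim\frac L{\log R}.$$
After rescaling, the gaps are $\gtrsim\min\{1/R,\ \epsilon DR\}$. We have $1/R\ge\sqrt\Psi/3$.

If $b/2\le3/\sqrt\Psi$, then $\epsilon DR\ge\epsilon b/4\ge\sqrt\Psi/4$. Otherwise $R\asymp\Psi^{-1/2}$, and
$$\epsilon DR\gtrsim\frac{\tau}{\sqrt\Psi\,\log(2+1/\Psi)}.$$
The function $y\log(2+1/y)$ is increasing, $\Psi\le\psi(\tau)$, and $2+1/\psi(\tau)\le(2+1/\tau)^2$. Hence $\Psi\log(2+1/\Psi)\le2\tau$, which gives $\epsilon DR\gtrsim\sqrt\Psi$.

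(ii) After rescaling, Lemma 6 with $D=1$ and $R=R(\epsilon)$ gives one profile whose squared gaps are $\gtrsim\min\{\epsilon,b^2\epsilon^2\}$. Likewise, Lemma 7 with $n=\lfloor\log_{16}b\rfloor$ gives one whose squared gaps are $\gtrsim\min\{1,\epsilon^2L^2\}$. These two minima sum to at least $\Gamma_b(\epsilon)$, so the better construction suffices. ∎

**Proof of Theorem 4.** We use one coordinate of $\theta$ to identify the training set and a second coordinate to carry the profile that is bad for it.

*Assigning profiles.* Apply Lemma 8(i) if $w\ge2$ and Lemma 8(ii) if $w=1$. We obtain $a$ and $(a,\epsilon)$-profiles $f^{(k)}$ with gap at least $v$ at $k$. Here $v^2\gtrsim\Psi_b(\epsilon)$ or $v^2\gtrsim\Gamma_b(\epsilon)$, respectively. When $w=1$, all the $f^{(k)}$ are equal.

For $\max\{b,w\}<t\le T$ and $k\in[b]$, LU-$k$ trains on $\sum_s\lambda_sr_s$ with
$$\lambda=\frac1w\Big(e_{t-k}+\sum_{i=1}^{w-1}e_{t-i}\Big)\in S_T.$$
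Let $\Lambda$ be the set of these vectors. If $w\ge2$, then $\lambda$ determines $t$, because its largest index is $t-1$, and hence it determines $k$. If $w=1$, it determines $t-k$. In both cases
$$F^\lambda(s)=f^{(k)}(s-t+k)$$
is a well-defined $(a,\epsilon)$-profile, and $|F^\lambda(t)-F^\lambda(t-k)|\ge v$.

*The losses.* Let $\sigma(x)=x/\sqrt{1+x^2}$. Choose $\gamma\in(-\frac12,\frac12)^T$ outside finitely many hyperplanes, so that the points $x_\lambda=\sigma^{-1}(\langle\lambda,\gamma\rangle)$, $\lambda\in\Lambda$, are distinct. Choose smooth functions $\chi_\lambda:\mathbb R\to[0,1]$ with disjoint compact supports and with $\chi_\lambda=1$ near $x_\lambda$. Set
$$\Phi_s(x)=\sum_{\lambda\in\Lambda}\chi_\lambda(x)F^\lambda(s),\qquad K=1+\max_{s\in[T]}\sup_x|\Phi_s'(x)|.$$
For each $x$, the sequence $s\mapsto\Phi_s(x)$ is an $(a,\epsilon)$-profile.

For $0<\rho\le\epsilon/(4K)$ and $s\in[T]$, define
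$$4r_s(x,y)=\frac\epsilon2\big(\sqrt{1+x^2}-\gamma_sx\big)+2\sqrt{\rho^2+y^2}+\rho\sin(y/\rho)\,\Phi_s(x).$$
These losses are smooth and nonnegative and have bounded Hessians. Their derivatives are
$$\begin{aligned}4\partial_xr_s&=\tfrac\epsilon2\big(\sigma(x)-\gamma_s\big)+\rho\sin(y/\rho)\,\Phi_s'(x),\\4\partial_yr_s&=2\sigma(y/\rho)+\cos(y/\rho)\,\Phi_s(x).\end{aligned}\tag{4}$$
The right sides are bounded by $1$ and $3$ in absolute value, so $\|\nabla r_s\|\le1$.

For $s>b$, the weights $a$ forecast the first line of (4) with error at most $\epsilon/2+2\rho K\le\epsilon$. They forecast the second line with error at most $\epsilon$. Each of the first $b$ rounds contributes a squared gradient error of at most $4$. Hence
$$Q(a)\le\frac{\epsilon^2}8+\frac{4b}T\le\epsilon^2.$$

*The regret.* Let $\theta_t=(x,y)$ satisfy (1) for LU-$k$, with corresponding $\lambda\in\Lambda$. Averaging (4) with the weights $\lambda$ gives
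$$|\sigma(x)-\sigma(x_\lambda)|\le\frac{2(4\delta+\rho K)}\epsilon,\qquad|\sigma(y/\rho)|\le\frac{1+4\delta}2.$$
The set $\Lambda$ is finite and $K$ does not depend on $\rho$. We may therefore choose $\rho$ and $\delta_0\le\min\{1/10,\ v/(16w)\}$ so small that the first inequality always forces $\chi_\lambda(x)=1$. The second gives $|y/\rho|\le1$, so $\cos(y/\rho)\ge\frac12$. By the second line of (4),
$$\|\nabla r_t(\theta_t)-\nabla r_{t-k}(\theta_t)\|\ge\frac18|F^\lambda(t)-F^\lambda(t-k)|\ge\frac v8.$$

Finally, $\nabla u_{w,t}=\sum_s\lambda_s\nabla r_s+\frac1w(\nabla r_t-\nabla r_{t-k})$, so
$$\|\nabla u_{w,t}(\theta_t)\|\ge\frac v{8w}-\delta\ge\frac v{16w}.$$
This holds in at least $T/2$ rounds. Therefore $\mathfrak R_w^{(k)}\ge v^2/(512w^2)$ for every $k\in[b]$. ∎
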